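# Margin Regularization Drives Quadratic Neural Networks to Zero Minimum Margin and Larger Test Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Li and Zhou introduced the Low-Rank Dendritic Integration-Based Quadratic Neural Network (Low-Rank DIQNN), together with an average margin $\Delta\mu$ normalized by the length of the output. They saw test accuracy rise faster when $\lambda\Delta\mu$ is subtracted from the cross-entropy loss. We ask where this regularized training ends. For every depth and rank, once the data are fitted, each limit direction of gradient flow is either stationary for $\Delta\mu$ or has minimum margin zero. Nondegenerate limits of the second kind are approached at a polynomial rate, which we determine exactly. For single-layer rank-one networks trained on $N$ noiseless samples, we prove that this collapse occurs with probability tending to one, and that it harms generalization. On the XOR problem with continuous inputs, the limit law of $N$ times the test error has mean $5/8$ for $\lambda=0$ and mean $2$ for every $\lambda>0$. With $k\ge3$ classes in dimension $d$, the law for $\lambda>0$ is $\mathrm{Gamma}(kd-1)$, for every full-rank teacher and every continuous positive density on the sphere. The unregularized network has strictly smaller mean error.

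## 1 Introduction

A neuron of Low-Rank DIQNN [1] models dendritic integration by a sum of squares, $x\mapsto\sum_{i=1}^r\langle\mathbf c_i,x\rangle^2$. To study generalization, the authors of [1] divide the margin of each training point by the norm of the output and average over the data. The resulting quantity $\Delta\mu$ follows test accuracy in their experiments, so they propose training on

$$\bar{\mathcal L}(\theta)=\mathcal L(\theta)-\lambda\,\Delta\mu(\theta),\tag{1}$$

where $\mathcal L$ is the cross-entropy. They report an acceleration, but do not analyze (1). Which classifier does this loss select, and is it better than the one selected by $\mathcal L$?

The two terms in (1) scale differently. The gradient of $\Delta\mu$ has order $1/\|\theta\|$. The gradient of $\mathcal L$ is exponentially small unless some training point is almost misclassified. Late in training, therefore, $\Delta\mu$ is the objective and the cross-entropy only acts as a barrier, however small $\lambda$ is. For a large sample, the networks that fit the data form a tiny polytope on which $\Delta\mu$ is nearly linear, and training runs into a vertex. We make this picture rigorous and compute its effect on test error. The regularizer gives polynomially fast convergence, but to a worse classifier.

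Section 2 reviews earlier work. Section 3 describes the limits and the speed of regularized training. Section 4 analyzes generalization, first for XOR and then in a general set up, and Section 5 concludes. All proofs are in the supplementary materials.

## 2 Related Work

**Implicit bias of homogeneous networks.** Gradient descent on separable logistic regression finds the maximum-margin direction, at a logarithmic rate [2]. For homogeneous networks, Lyu and Li [3] showed that limit directions satisfy the Karush–Kuhn–Tucker (KKT) conditions for maximizing the minimum margin. Ji and Telgarsky [4] proved that the direction converges. Extensions to steepest descent, Adam and Muon [5, 6] change the norm, but still lead to a positive minimum margin. We use the radial and tangential decomposition of [3]. As Table 1 shows, the conclusions for (1) are different.

**Explicit regularizers.** Wu and Yu [7] observed a trade-off between minimum and average margin, and proposed a Fisher consistent regularizer for the latter. Beck, Bar Sinai and Levi [8] analyzed penalties that pull the logits of a linear classifier toward finite targets. The regularizer in (1) is scale invariant, so the logits still diverge. The resulting flow resembles the exponential penalty method [9], with a penalty parameter generated by the dynamics.

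**Test error of solutions to random programs.** Counting support points to bound the expected error is classical [10, 11]. Campi and Garatti [12] found the Beta law for the violation probability of a fully supported convex program with a fixed objective. Our Gamma law is the large-sample form of that law. The work here lies in reducing to it a nonconvex flow whose objective depends on the sample. Poisson limits of linear programs appear in [13]. Support counting alone gives the constant $kd$ for the unregularized network, which is too large for our comparison. A translation argument brings it strictly below $kd-1$.

*Table 1: Training with and without the regularizer. Entries without a citation are proved here, under the hypotheses of Theorems 1–4.*

| | $\lambda=0$ | $\lambda>0$ |
|---|---|---|
| Objective in the KKT conditions | minimum margin [3] | $\Delta\mu$ |
| Order of $\lVert\theta_t\rVert$ at degree $L$ | $(\log t)^{1/L}$ [3] | $(t\log t)^{1/(L+2)}$ |
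| Limiting minimum margin | positive [3] | $0$ |
| Limiting mean of $N\cdot$error, XOR | $5/8$ | $2$ |
| Limiting mean of $N\cdot$error, $k\ge3$ | $<kd-1$ | $kd-1$ |

## 3 Low-Rank DIQNN with margin regularization

### 3.1 Limit directions of training

Let $\{(x_n,y_n)\}_{n=1}^N\subset\mathbb R^d\times[k]$ be the training set. In this section the output $\Phi(x,\theta)\in\mathbb R^k$ may be any polynomial that is homogeneous of degree $L\ge1$ in $\theta$. A Low-Rank DIQNN with $l$ layers has $L=2^{l+1}-2$ [1]. For an index $i=(n,j)$ with $j\ne y_n$, put $s_i(\theta)=\Phi_{y_n}(x_n,\theta)-\Phi_j(x_n,\theta)$. Then

$$\mathcal L=\frac1N\sum_n\log\Big(1+\sum_{j\ne y_n}e^{-s_{nj}}\Big),\qquad \Delta\mu=\frac1N\sum_n\frac{\min_{j\ne y_n}s_{nj}}{\|\Phi(x_n,\theta)\|}.$$

All norms are Euclidean. The function $\Delta\mu$ is locally Lipschitz on the set $\mathcal D$ where every $\Phi(x_n,\theta)$ is nonzero, and $|\Delta\mu|\le\sqrt2$. The *minimum margin* of a unit vector $u$ is $\gamma(u)=\min_i s_i(u)$.

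**Definition 1.** A *run* is a locally absolutely continuous curve $\theta:[0,\infty)\to\mathcal D$ with $\dot\theta_t\in-\partial\bar{\mathcal L}(\theta_t)$ almost everywhere, where $\partial$ is the Clarke subdifferential. It is *fitting* if $\limsup_t\mathcal L(\theta_t)<(\log2)/N$. Its direction is $u_t=\theta_t/\|\theta_t\|$.

The threshold is that of [3]. Since $\bar{\mathcal L}$ decreases, a run is fitting if $\mathcal L+3\lambda<(\log2)/N$ at some time. Lemma 3 gives a criterion for arbitrary $\lambda$. The problem that governs the limit is

$$\text{maximize }\Delta\mu(u)\quad\text{subject to }\|u\|=1,\ \ s_i(u)\ge0\text{ for all }i.\tag{2}$$

**Definition 2.** A feasible $u\in\mathcal D$ is *regular* if some vector $v$ satisfies $\langle\nabla s_i(u),v\rangle>0$ whenever $s_i(u)=0$. It is a *KKT point* if $0\in\partial\Delta\mu(u)+\sum_i\alpha_i\nabla s_i(u)$ for some $\alpha_i\ge0$ with $\alpha_is_i(u)=0$.

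**Theorem 1.** *For a fitting run with $\lambda>0$, we have $\|\theta_t\|\to\infty$, and every regular limit point of $u_t$ is a KKT point of (2). In particular, every limit point $\bar u$ satisfies $\gamma(\bar u)=0$ or $0\in\partial\Delta\mu(\bar u)$.*

A positive margin can thus survive only at a stationary point of $\Delta\mu$ that happens to classify all the data correctly.

### 3.2 Convergence speed

**Definition 3.** A feasible $\bar u$ is a *nondegenerate boundary maximizer* if the following hold.

- The set $I=\{i:s_i(\bar u)=0\}$ is nonempty, and $\Delta\mu$ is smooth near $\bar u$.
- The functions $s=(s_i)_{i\in I}$ extend to smooth coordinates $(s,v)$ on the sphere, centered at $\bar u$. The coordinates $v$ may be absent.
- At $\bar u$ we have $\alpha_i:=-\partial_{s_i}\Delta\mu>0$, $\nabla_v\Delta\mu=0$ and $\nabla_v^2\Delta\mu\prec0$.

**Theorem 2.** *Suppose a fitting run with $\lambda>0$ has such a limit point $\bar u$. Then $u_t\to\bar u$. With $T=\|\theta_t\|^L$, as $t\to\infty$,*

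$$\|\theta_t\|^{L+2}\sim L^2\lambda\|\alpha\|_1\,t\log t,\qquad \gamma(u_t)\sim\frac{\log T}{T},\qquad \Delta\mu(\bar u)-\Delta\mu(u_t)\sim\|\alpha\|_1\frac{\log T}{T}.$$

For one layer, the minimum margin decays like $\sqrt{(\log t)/t}$. We next show that Theorem 2 describes the typical outcome in two natural learning problems.

## 4 Analyzing generalization under margin regularization

From now on the network has one layer and rank one. Thus $\theta$ is a $k\times d$ matrix with rows $c_j$, and $\Phi_j(x,\theta)=\langle c_j,x\rangle^2$. The inputs are i.i.d., and $\operatorname{err}(u)$ is the probability that the correct output is not the unique largest one. We write "w.h.p." for "with probability tending to one as $N\to\infty$", and $\Rightarrow$ for convergence in law. The law $\mathrm{Gamma}(m)$ has shape $m$ and scale one.

### 4.1 XOR problem

Let $x$ be uniform on the unit circle, labeled by the sign of $x_1x_2$. We use the initialization $c_1=(1,0)$, $c_2=(0,1)$ from the XOR theorem of [1].

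**Theorem 3.** *Fix $\lambda\ge0$. W.h.p., gradient flow on (1) is a fitting run and converges in direction to some $u^\lambda$.*

1. *If $\lambda=0$, then $N\operatorname{err}(u^\lambda)$ converges in law to a variable with mean $5/8$.*
2. *If $\lambda>0$, then w.h.p. $u^\lambda$ is a nondegenerate boundary maximizer, and both decision lines pass through training points. Moreover, $N\operatorname{err}(u^\lambda)\Rightarrow\mathrm{Gamma}(2)$.*

Every positive $\lambda$ therefore multiplies the mean of the limit law by $16/5$.

### 4.2 General set up

Let $3\le k\le d$, and let $x$ have a continuous positive density on the unit sphere. The label is $y(x)=\arg\max_j\langle c_j^*,x\rangle^2$, where the teacher $\theta^*$ has linearly independent rows. Put $m=kd-1$.

**Theorem 4.** *There are random unit networks $u_N^0$ and $u_N^+$, determined by the sample, for which the following hold w.h.p.*

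- *Up to the signs of the rows, every fitting run with $\lambda=0$ converges in direction to $u_N^0$, and every fitting run with any $\lambda>0$ converges in direction to $u_N^+$.*
- *The network $u_N^+$ is a nondegenerate boundary maximizer with exactly $m$ training points on its decision boundary.*
- *For every $\lambda\ge0$, training from a sufficiently large multiple of any $u$ with $\gamma(u)>0$ gives a fitting run.*

*Moreover, $N\operatorname{err}(u_N^+)\Rightarrow\mathrm{Gamma}(m)$, and*

$$\limsup_{N\to\infty}N\,\mathbb E\operatorname{err}(u_N^0)\;<\;m\;\le\;\liminf_{N\to\infty}N\,\mathbb E\operatorname{err}(u_N^+).$$

The network $u_N^+$ does not depend on $\lambda$. A weaker regularizer changes the time scale in Theorem 2, but not the final classifier.

## 5 Conclusion

Subtracting $\lambda\Delta\mu$ from the loss replaces the maximum-margin bias by problem (2). In the models of Section 4, training then moves the decision boundary onto training points at a polynomial rate, and the test error increases. These statements take $t\to\infty$ before $N\to\infty$, so they are compatible with the gains after finitely many epochs reported in [1]. They also suggest a remedy: in the setting of Theorem 4, turning the regularizer off once $\mathcal L<(\log 2)/N$ restores the limit $u_N^0$. Theorems 1 and 2 hold for all depths and ranks. The comparison of test errors is proved for one layer, rank one and noiseless labels, and extending it remains open.

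# Supplementary materials

We write $R=\Delta\mu$. We use two published results on gradient flows.

- **Chain rule [14].** Along a subgradient curve of a locally Lipschitz definable function $F$, one has $dF/dt=-\|\dot\theta\|^2$ almost everywhere. This applies to $\bar{\mathcal L}$.
- **Margin maximization [3].** If $\lambda=0$ and $\mathcal L<(\log2)/N$ at some time, then every limit point of $u_t$ is a positive multiple of a KKT point of $\min\{\|\theta\|^2:s_i(\theta)\ge1\text{ for all }i\}$.

The set of limit points of $u_t$ is connected. Hence $u_t$ converges as soon as this set has an isolated point.

## A Proofs of the theorems on training dynamics

Put $\rho=\|\theta_t\|$, $T=\rho^L$, and

$$p_{nj}=\frac1N\,\frac{e^{-s_{nj}(\theta)}}{1+\sum_{l\ne y_n}e^{-s_{nl}(\theta)}},\qquad a_i=Tp_i.$$

Then $-\nabla\mathcal L=\sum_ip_i\nabla s_i$ and $p_i\le e^{-s_i}/N$. If all $s_i\ge0$, then also $p_i\ge e^{-s_i}/(kN)$ and $\sum_ip_i\ge\mathcal L/k$.

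By scale invariance, $\partial R(\theta)=\rho^{-1}\partial R(u)$ is orthogonal to $\theta$. Euler's identity gives

$$\frac{d\rho^2}{dt}=2L\sum_ip_is_i(\theta)\le C.\tag{3}$$

Thus the new time $\tau=\int\rho^{-2}dt$ tends to infinity. Let a prime denote $d/d\tau$, and let $P_u$ be the projection onto $u^\perp$. Since $\bar{\mathcal L}$ is bounded below,

$$u'\in\sum_ia_iP_u\nabla s_i(u)+\lambda\,\partial R(u),\qquad \int\|u'\|^2d\tau\le\int\|\dot\theta\|^2dt<\infty.\tag{4}$$

**Lemma 1.** *Let $\bar w$ be a limit point of a curve $w$ on $[0,\infty)$ with square integrable derivative. Then $w\to\bar w$ and $w'\to0$ along a sequence of times tending to infinity, which may avoid any given null set.*

*Proof.* Take $\tau_n\to\infty$ with $w(\tau_n)\to\bar w$. The integral of $\|w'\|$ over $[\tau_n,\tau_n+1]$ tends to zero. Choose a time in this interval where $\|w'\|$ is at most its average. ∎

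**Lemma 2.** *Consider a run with $\lambda>0$ and $\rho\to\infty$. All limit points of $u_t$ are feasible, and the regular ones are KKT points. If all are regular, then $\mathcal L\to0$.*

*Proof.* The loss $\mathcal L=\bar{\mathcal L}+\lambda R$ is bounded, so $s_i(u)\ge-C/T$. This proves feasibility.

Approach a regular limit point $\bar u$ as in Lemma 1. If $s_i(\bar u)>0$, then $a_i\le Te^{-cT}\to0$. If $s_i(\bar u)=0$, then $P_{\bar u}\nabla s_i(\bar u)=\nabla s_i(\bar u)$ by Euler's identity. Pairing (4) with the vector $v$ of Definition 2 shows that all $a_i$ are bounded along the sequence. The graph of $\partial R$ is closed, so a subsequential limit of (4) is the KKT condition.

Along this sequence $p_i\to0$, hence $\mathcal L\to0$. The monotone function $\bar{\mathcal L}(\theta_t)$ therefore tends to $-\lambda R(\bar u)$. If all limit points are regular, $R$ has this same value at each of them, and $\mathcal L=\bar{\mathcal L}+\lambda R\to0$. ∎

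**Proof of Theorem 1.** A fitting run eventually has $s_i(\theta_t)\ge s_0>0$ for all $i$. The derivative in (3) is then positive, and it is bounded away from zero while $\rho$ is bounded. So $\rho\to\infty$, and Lemma 2 applies. A limit point with $\gamma>0$ is regular, and all its multipliers vanish. ∎

**Lemma 3.** *Let $\Omega$ be a component of $\{\gamma>0\}$ on the sphere whose closure consists of regular points. For each $\lambda$ there is $\rho_0$ such that training from $u_0\in\Omega$, with $\|\theta_0\|\ge\rho_0$ and $\mathcal L(\theta_0)\le1/(2N)$, gives a fitting run.*

*Proof.* At $u\in\bar\Omega$, the vector $v+Mu$ has positive inner product with every $\nabla s_i(u)$ when $M$ is large. By compactness, $\|\nabla\mathcal L\|\ge c\rho^{L-1}\mathcal L$ whenever $u\in\bar\Omega$, while all subgradients of $R$ have norm at most $C/\rho$. For large $\rho_0$, the loss $\mathcal L$ therefore decreases whenever $1/(2N)\le\mathcal L<(\log2)/N$. Since $\rho$ increases, $\mathcal L$ stays at most $1/(2N)$ and $u_t$ stays in $\Omega$. By (3), solutions remain in a compact subset of $\mathcal D$ on bounded intervals, so they continue for all time. ∎

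**Proof of Theorem 2.** Feasible points near $\bar u$ are regular. At a nearby KKT point, $\partial_{s_i}R<0$ forces $s=0$, and then $\nabla_vR=0$ forces $v=0$. So $\bar u$ is an isolated limit point, and $u_t\to\bar u$.

For $i\notin I$ we have $a_i=O(e^{-cT})$. Reading (4) in the coordinates $(s,v)$ gives

$$a_i=\lambda\alpha_i+o(1)+O(\|u'\|)\quad(i\in I),\qquad \|v\|=O(\|u'\|+\|s\|+e^{-cT}).\tag{5}$$

By (3), $T'=L^2\sum_ia_is_i(\theta)$. Also $s_i(\theta)=\log(T/a_i)+O(1)$ and $a(1+|\log a|)\le C(1+a^2)$. Hence

$$\frac{T'}{\log T}=L^2\lambda\|\alpha\|_1+o(1)+O(\|u'\|+\|u'\|^2).$$

By (4), the error terms integrate to $o(\tau)$. Thus $T\sim L^2\lambda\|\alpha\|_1\tau\log\tau$. It follows that

$$t=\int T^{2/L}d\tau\sim\frac L{L+2}\,\tau T^{2/L},\qquad \log t\sim\frac{L+2}L\log\tau.$$

Since $\rho^{L+2}=T\cdot T^{2/L}$, this proves the first formula.

Put $\eta=(\log T)/T$, which is asymptotic to a constant times $1/\tau$. The function $\mathcal E=\mathcal L+\lambda(R(\bar u)-R(u))$ is nonincreasing. As $s_i\ge0$,

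$$R(\bar u)-R(u)=(1+o(1))\sum_{i\in I}\alpha_is_i(u)+Q(v),\qquad 0\le Q(v)\le C\|v\|^2.$$

For fixed $\varepsilon>0$, the interval $[(1-\varepsilon)\tau,\tau]$ contains a time with $\|u'\|^2=o(1/\tau)$. At that time (5) gives $s_i(u)\sim\eta$ for $i\in I$, $\mathcal L=O(1/T)$ and $Q=o(\eta)$. Using monotonicity and letting $\varepsilon\to0$, we get $\mathcal E\le(1+o(1))\lambda\|\alpha\|_1\eta$ at all large times.

In particular $\mathcal L=O(\eta)$, which forces $s_i(u)\ge(1-o(1))\eta$ for every $i$. Together the two bounds give $s_i(u)\sim\eta$ for $i\in I$ and $Q=o(\eta)$. The other two formulas follow. ∎

## B Proof of the theorem on XOR problem

**Idea:** The population flow carries the network into a region where $R$ is concave. The regularized loss has no critical point there, so the norm diverges. The KKT conditions then push each decision line to an end of its gap in the sample.

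Rotate the inputs by $\pi/4$. Write $x=(\cos\phi,\sin\phi)$ and $\psi=2\phi$, so that the label is $y=\operatorname{sign}\cos\psi$. Put $f=\Phi_1-\Phi_2$ and $s=yf$. A point contributes $G(q)$ to $R$, where

$$q=\frac{s}{\Phi_1+\Phi_2},\qquad G(q)=\frac{\sqrt2\,q}{\sqrt{1+q^2}}.$$

The function $G$ is odd and increasing, and it is concave on $[0,1]$.

Let $S=\begin{pmatrix}0&1\\1&0\end{pmatrix}$. Up to row signs, invertible matrices have the local coordinates

$$\theta=\sqrt\kappa\,e^{gS}\operatorname{diag}\big(\sqrt{1+b},\sqrt{1-b}\big)\operatorname{Rot}(\omega/2),$$

in which $f=\kappa(\cos(\psi+\omega)+b)$ and $\|\theta\|^2=2\kappa\cosh2g$. Initially $\kappa=1$, $\omega=\pi/2$ and $b=g=0$. By the uniform law of large numbers, $R$ and $\mathcal L$ converge to their expectations $R_\infty$ and $\mathcal L_\infty$ in $C^2$ on compact sets of invertible matrices.

**Step 1: the population margin.** Conjugation by $\operatorname{diag}(1,-1)$ and by $S$ preserves $R_\infty$ and $\mathcal L_\infty$. These maps send $(\omega,b,g)$ to $(-\omega,b,-g)$ and $(-\omega,-b,g)$. So at the origin $R_\infty$ has zero gradient and diagonal Hessian. The three diagonal entries are negative:

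- On the $\omega$-axis, $\partial_\omega R_\infty=-\frac2\pi G(\sin\omega)$.
- On the $b$-axis, $q=(c+yb)/(1+ybc)$ with $c=|\cos\psi|$. The second derivative at zero is $\mathbb E[G''(c)(1-c^2)^2-2c(1-c^2)G'(c)]<0$.
- On the $g$-axis, substituting $\sin\psi=\tanh v$ gives $R_\infty=\frac1\pi\int\operatorname{sech}(v)\,G(\operatorname{sech}(v+2g))\,dv$. The second derivative at zero is $-\frac4\pi\int G'(\operatorname{sech}v)(\operatorname{sech}'v)^2dv<0$.

Near the origin, change coordinates to $(\sigma,w_1,w_2,g)$, where $f=\sigma(\cos\psi+w_1\sin\psi+w_2)$. Fix a small closed ball $U$ about zero in $(w,g)$ on which $R_\infty$ is strongly concave. W.h.p. so is $R$.

**Step 2: entering $U$.** The product of the two symmetries is an isometry whose fixed matrices are the multiples of rotations. The population flow therefore keeps $b=g=0$. On this plane the metric is $d\kappa^2/(2\kappa)+\kappa\,d\omega^2/2$, and

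$$\dot\omega=-\frac2\pi\sin\omega-\frac{4\lambda}{\pi\kappa}G(\sin\omega),\qquad \dot\kappa=\frac{2\kappa}\pi\int_{-\pi/2}^{\pi/2}\frac{\cos(\psi+\omega)}{1+e^{\kappa\cos(\psi+\omega)}}\,d\psi.$$

Thus $\omega\to0$ exponentially, and $-2\kappa\le\dot\kappa\le1$. For each $M$, the integral is bounded below by a positive constant when $\kappa\le M$ and $\omega$ is small. So $\kappa\to\infty$, and

$$\mathcal L_\infty(\kappa,\omega)=\mathcal L_\infty(\kappa,0)+\kappa(1-\cos\omega)/\pi\to0.$$

By Gronwall's inequality, for each $\varepsilon>0$ there is a fixed time at which w.h.p. the empirical flow has $\mathcal L<\varepsilon$ and $\|(w,g)\|<\varepsilon$.

Assume $\lambda>0$ until Step 5. On the boundary of the region $\{(w,g)\in U,\ \sigma\ge1\}$, w.h.p. $\bar{\mathcal L}\ge-\lambda R_\infty(0)+c$ for a constant $c>0$. For small $\varepsilon$, the flow is therefore trapped in this region. By (3), it exists for all time.

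**Step 3: the region has no critical point.** If all $s_n>0$, then $\partial_\sigma\bar{\mathcal L}<0$. Suppose instead that some $s_n\le0$, so that $\delta=|w_1|+|w_2|>0$.

Let $\hat g$ maximize $R(0,0,g)$ in $U$. The central limit theorem gives $\nabla R(0)=O_P(N^{-1/2})$. Hence $\hat g$ and $\nabla R(0,0,\hat g)$ are also $O_P(N^{-1/2})$. Consider the vector field

$$X=\sigma\partial_\sigma-w_1\partial_{w_1}-w_2\partial_{w_2}-(g-\hat g)\partial_g.$$

Concavity and the identity $Xf=\sigma\cos\psi$ give, w.h.p. throughout the region,

$$XR\ge-\langle w,\nabla_wR(0,0,\hat g)\rangle\ge-\delta N^{-1/3},\qquad -X\mathcal L=\frac\sigma N\sum_n\frac{|\cos\psi_n|}{1+e^{s_n}}.$$

Put $\ell=(\delta+1/\sigma)/2\le1$, so that $\sigma\ell^2\ge\delta$. On a quarter circle where $yw_2\le0$ and $yw_1\sin\psi\le0$, we have $s\le\sigma(2|\cos\psi|-\delta)$. So $s\le1$ there whenever $|\cos\psi|\le\ell$.

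W.h.p. the sample has two properties. First, all $|\cos\psi_n|\ge1/(N\log N)$. Second, for every $\ell\in[(\log N)^2/N,1]$, each quarter circle contains at least $cN\ell$ points with $\ell/4\le|\cos\psi_n|\le\ell$. The latter follows from Chernoff's bound on dyadic intervals.

If $\ell\ge(\log N)^2/N$, these points give $-X\mathcal L\ge c'\sigma\ell^2\ge c'\delta$. Otherwise, a point with $s_n\le0$ alone gives

$$-X\mathcal L\ge\frac{\sigma}{2N^2\log N}\ge\frac{\delta}{2(\log N)^5}.$$

In both cases $X\bar{\mathcal L}<0$ for large $N$.

Lemma 1, applied to $\theta_t$, now shows that $\|\theta_t\|\to\infty$. Feasible points of $U$ are regular, because $Xs_n>0$. By Lemma 2, the run is fitting and all its limit directions are KKT points.

**Step 4: the limit for $\lambda>0$.** Replace $w$ by the displacements $\beta_1,\beta_2$ of the zeros of $f$ from $\pi/2$ and $-\pi/2$. Feasibility says that $\beta_j\in[-A_j,B_j]$, where $A_j,B_j$ are the distances to the neighboring sample angles. Multiplied by $N/(2\pi)$, these four distances converge to independent standard exponentials. The test error is $(|\beta_1|+|\beta_2|)/(2\pi)$.

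At a KKT point $\partial_gR=0$, so $g=\hat g+O_P(1/N)$. The mixed derivatives $\partial_\beta\partial_gR_\infty$ vanish at zero. Uniformly over such points, therefore,

$$\partial_{\beta_j}R=\zeta_j+o_P(N^{-1/2}),\qquad \zeta_j:=\partial_{\beta_j}R(0).$$

Here $\zeta_j$ is an average of bounded, centered i.i.d. terms. They are not constant, since they have opposite nonzero limits on the two sides of the $j$th boundary. So $\sqrt N\zeta_j$ has a nondegenerate normal limit, and w.h.p. $\partial_{\beta_j}R$ has the sign of $\zeta_j$.

Consequently $\beta_j=B_j$ if $\zeta_j>0$, and $\beta_j=-A_j$ otherwise. Strong concavity determines $g$. This unique KKT point satisfies Definition 3, with $g$ minus its value at that point as the coordinate $v$.

Finally, replace each sample within $N^{-3/4}$ of $\pm\pi/2$ by a fresh draw from the rest of the circle. This changes $\zeta_j$ by $O_P(N^{-3/4})$ and makes it independent of the removed points, which w.h.p. determine the gaps. The signs are thus asymptotically independent of the gaps. Hence $N\operatorname{err}\Rightarrow\mathrm{Gamma}(2)$.

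**Step 5: the limit for $\lambda=0$.** Now $\dot c_1=Mc_1$ and $\dot c_2=-Mc_2$, where $M=\frac2N\sum_ny_nx_nx_n^T/(1+e^{s_n})$. The rows stay orthogonal. After the time in Step 2, $\mathcal L<\varepsilon$ forces $\|c_j\|\ge1$, since w.h.p. each class contains a third of the sample. So

$$\|\nabla\mathcal L\|\ge\|M\|\ge\frac{M_{11}-M_{22}}{\sqrt2}=\frac{\sqrt2}N\sum_n\frac{|\cos\psi_n|}{1+e^{s_n}}.$$

The left side is square integrable in time, so $\mathcal L\to0$. By [3], each limit direction has $g=0$, and its function $f$ solves a convex problem: the hard-margin support vector machine with bias for the planar points $e^{i\psi_n}$. That solution is unique, so the direction converges.

Only the four ends of the gaps matter. Let $h_j$ and $\bar\beta_j$ be the half-length and midpoint of $[-A_j,B_j]$, and suppose $h_1<h_2$. With $\kappa=1$, the margin is

$$\min_j\big(h_j-|\beta_j-\bar\beta_j|\big)+O_P(N^{-3}).$$

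Up to $O_P(N^{-3})$, the optimal margin is therefore $h_1$, and $\beta_1=\bar\beta_1$.

The solution for the two ends of the first gap alone is their perpendicular bisector, with $\beta_1=\beta_2=\bar\beta_1$. If $A_2\ge A_1$ and $B_2\ge B_1$, it solves the whole problem. Otherwise it violates the margin constraint at exactly one end of the second gap, and by convexity that constraint is active at the optimum. To the same accuracy, $\beta_2=B_2-h_1$ if $B_2<B_1$, and $\beta_2=h_1-A_2$ if $A_2<A_1$.

These formulas give convergence in law. To find the mean, take the four distances to be standard exponentials and put $\ell=A_1+B_1$. Given $\ell$, the mean of $|\bar\beta_1|$ is $\ell/4$. On $\{h_1<h_2\}$, the contribution of $|\beta_1|$ is

$$\int_0^\infty\frac\ell4\,\ell(1+\ell)e^{-2\ell}d\ell=\frac5{32}.$$

The contribution of $|\beta_2|$ is

$$\int_0^\infty\frac{\ell^2}4e^{-2\ell}d\ell+2\int_0^\infty e^{-2\ell}\int_0^\ell(\ell-B)\Big|B-\frac\ell2\Big|\,dB\,d\ell=\frac1{16}+\frac3{32}.$$

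Adding these and doubling gives $5/8$. ∎

## C Proof of the theorem under general set up

Normalize $\|\theta^*\|=1$ and put $z=\theta^*x$. For $H\perp\theta^*$, write $\theta_H=\theta^*+H/N$. With $\epsilon(x)=\operatorname{sign}z_{y(x)}$, attach to $x$ the linear constraints

$$\epsilon(x)\langle c_{y(x)},x\rangle\pm\langle c_j,x\rangle\ge0\qquad(j\ne y(x)).\tag{6}$$

The *slack* of a constraint is its left side at $\theta^*$. The density is bounded and the linear forms are pairwise independent. So some slack is at most $\delta$ with probability $O(\delta)$, and two slacks are with probability $O(\delta^2)$.

Also $\mathbb P(\|z\|\le\delta)=O(\delta^k)$. Since $k\ge3$, we have $\mathbb E\|z\|^{-5/2}<\infty$, and w.h.p. all $\|z_n\|\ge N^{-2/5}$.

Let $\mathcal P_N$ be the polyhedron of those $H$ for which $\theta_H$ satisfies (6) at every sample.

### C.1 The networks that fit the data

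**Lemma 4.** *The diameter of $\mathcal P_N$ is $O_P(1)$, and the following hold w.h.p. Up to row signs and scaling, the networks with $\gamma>0$ are exactly the $\theta_H$ with $H$ in the interior of $\mathcal P_N$. All points of $\mathcal P_N$ are regular. Each vertex has exactly $m$ active constraints, from $m$ different samples, and $R$ is smooth near it.*

*Proof.* For the first two paragraphs, change input coordinates so that $z_j=x_j$, and renormalize the inputs. Fix $i\ne j$ and one of the two hyperplanes $F=\{x_i=\pm x_j\}$. In the part of $F$ where $|x_i|>\max_{l\ne i,j}|x_l|$, choose $2d-3$ unit vectors, any $d-1$ of which are independent. Take fixed small balls around them. With probability at least $1-Ce^{-cK}$, each ball contains samples of both labels $i$ and $j$ within $K/N$ of $F$.

Let $\gamma(u)>0$. In each ball, $\langle c_i-c_j,x\rangle\langle c_i+c_j,x\rangle$ changes sign on the segment between these two samples. One of the two factors therefore vanishes on at least $d-1$ of the segments. Its coefficient vector is nonzero and makes an angle $O(K/N)$ with the normal line of $F$. The two choices of $F$ must use different factors. Hence $c_i$ is within $O(K/N)$ of $\operatorname{span}(e_i,e_j)$. Taking two values of $j$ gives $c_i=a_ie_i+O(K/N)$. The directions of $c_i\pm c_j$ then give $|a_i|=|a_j|+O(K/N)$.

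Thus, in the original coordinates and up to row signs, $u$ is proportional to $\theta_H$ with $\|H\|=O(K)$. Since $\|z_n\|\ge N^{-2/5}$, the number $\langle c_{y_n},x_n\rangle$ has sign $\epsilon(x_n)$, so (6) holds strictly. Conversely, the interior of $\mathcal P_N$ has $\gamma>0$, is connected, and contains zero. It therefore lies in this same neighborhood of $\theta^*$.

Each $s_{nj}$ is the product of the two forms in (6), and the outputs do not vanish on $\mathcal P_N$. Where $s_{nj}=0$, its gradient is thus a positive multiple of the gradient of the active form. That form is positive at $\theta^*$, so $v=\theta^*$ proves regularity.

W.h.p. no sample has two slacks below $(\log N)/N$. Each vertex is then determined by $m$ independent constraints from different samples, none of which has a tie for the largest wrong output. Given any such $m$ samples, almost surely no other sample has an active constraint or a tie at the point they determine. ∎

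Lemma 3 now gives the third assertion of Theorem 4.

### C.2 The limit for $\lambda>0$

Let $\chi(x)\perp\theta^*$ be the gradient at $\theta^*$ of the contribution of $x$ to $R$. It exists for almost every $x$, and $\|\chi\|\le C/\|z\|$.

Its covariance is nonsingular on $(\theta^*)^\perp$. Indeed, suppose that $\langle\chi,h\rangle$ is almost surely constant. At the boundary between classes $i$ and $j$, its one-sided limits are

$$\pm\frac{2\big(z_i\langle h_i,x\rangle-z_j\langle h_j,x\rangle\big)}{\|\Phi(x,\theta^*)\|},$$

so both vanish. Hence $h_i\pm h_j$ is parallel to $c_i^*\pm c_j^*$ for both signs and all pairs. As in Lemma 4, $h$ is then parallel to $\theta^*$.

Let $\mathcal B$ be the set of inputs with some slack at most $(\log N)/N$. Replace each sample in $\mathcal B$ by a fresh draw conditioned to lie outside $\mathcal B$, and let $\zeta$ be the average of $\chi$ over the modified sample. Then $\zeta$ is independent of the polyhedron $\mathcal P_N'$ cut out by the removed samples. By Lemma 4 and convexity, $\mathcal P_N'=\mathcal P_N$ w.h.p.

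We claim that, for fixed $K$,

$$\sup_{\|H\|\le K}\ \sup_{v\in\partial R(\theta_H)}\|v-\zeta\|=o_P(N^{-1/2}).\tag{7}$$

Work on the event $\min_n\|z_n\|\ge N^{-2/5}$. If a sample has a unique largest wrong output throughout the ball, its gradient varies by at most $CK/(N\|z\|^2)$. These variations average to $O_P(1/N)$. The remaining samples and the removed ones lie in a set of probability $O((\log N)/N)$, and their subgradients have norm at most $C/\|z\|$. By Hölder's inequality they contribute $O_P(((\log N)/N)^{3/5})$. The fresh draws contribute $O_P((\log N)/N)$. This proves (7).

By (7) at $H=0$, $\sqrt N(\zeta-\mathbb E\chi)$ has a nondegenerate Gaussian limit. Uniformly over hyperplanes $F$ in $(\theta^*)^\perp$, it follows that

$$\mathbb P\big(\operatorname{dist}(\zeta,F)\le\varepsilon N^{-1/2}\big)\le C\varepsilon+o(1).$$

Only $O_P(1)$ constraints have slack $O(1/N)$, so $\mathcal P'_N$ has $O_P(1)$ facets. The boundaries of its normal cones thus lie in $O_P(1)$ hyperplanes, independent of $\zeta$. W.h.p., therefore, $\zeta$ and the projections onto $(\theta^*)^\perp$ of all subgradients in (7) lie in the interior of the normal cone of a single vertex $H^+$.

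The KKT condition at $H$ places one of these projections in the normal cone at $H$. So $H^+$ is the only KKT point in $\mathcal P_N$, and its $m$ multipliers are positive. Let $u_N^+=\theta_{H^+}/\|\theta_{H^+}\|$, and use $\theta^*$ when there is no unique KKT point. Theorems 1 and 2 give the assertions about runs with $\lambda>0$.

For the limit law we use exchangeability, as in [12]. Since $\zeta$ is independent of $\mathcal P_N'$, we may replace it by a copy independent of all the data. Let $V$ be the probability that a new input violates (6) at the maximizer of $\langle\zeta,H\rangle$ over $\mathcal P_N$. Then $NV=O_P(1)$.

Fix $a>0$ and draw $M=\lfloor aN\rfloor$ more samples. By the argument above, w.h.p. the linear program for all $N+M$ samples has exactly $m$ active samples, with independent constraints and positive multipliers. The old solution then satisfies all new constraints exactly when these $m$ samples are among the first $N$. Hence

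$$\mathbb E(1-V)^M=\binom Nm\Big/\binom{N+M}m+o(1)\longrightarrow(1+a)^{-m}.$$

This is the Laplace transform of $\mathrm{Gamma}(m)$, so $NV\Rightarrow\mathrm{Gamma}(m)$. Up to a null set, violation and misclassification differ only where $\|z\|=O(\|H^+\|/N)$. That set has probability $O_P(N^{-3})$. Thus $N\operatorname{err}(u_N^+)\Rightarrow\mathrm{Gamma}(m)$, and Fatou's lemma gives the lower bound on the mean.

### C.3 The limit for $\lambda=0$

Let $\hat\theta$ minimize $\|\theta\|^2$ subject to

$$\epsilon(x_n)\langle c_{y_n},x_n\rangle\ge\sqrt{1+\langle c_j,x_n\rangle^2}\qquad(n\in[N],\ j\ne y_n).$$

This convex program is almost surely feasible and has a unique solution. Put $u_N^0=\hat\theta/\|\hat\theta\|$ and $\hat\gamma=\|\hat\theta\|^{-2}$. On the component of $\{\gamma>0\}$ containing $\theta^*$, these constraints are equivalent to $s_{nj}\ge1$, with proportional gradients where they are active. By Lemma 4 and [3], w.h.p. every fitting run with $\lambda=0$ converges to $u_N^0$ up to row signs, and $u_N^0$ maximizes $\gamma$.

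Write $s(\theta,x)=\Phi_{y(x)}(x,\theta)-\max_{j\ne y(x)}\Phi_j(x,\theta)$. By Helly's theorem, some set of at most $kd$ samples determines the solution. Among $N+1$ samples, at most $kd$ therefore change it when removed. Exchangeability gives

$$\mathbb E\operatorname{err}(u_N^0)+\mathbb E\,\mathbb P_x\big(0<s(u_N^0,x)<\hat\gamma\big)\le\frac{m+1}{N+1}.\tag{8}$$

We show that $N$ times the second term exceeds one in the limit.

**The Poisson limit.** Put $b(x)=s(\theta^*,x)$ and $\xi(x)=\nabla_\theta s(\theta^*,x)$. Integrating over the largest coordinate of $z$ gives, for small $\eta$,

$$\mathbb P\big(b\le K/N,\ \|z\|\le\eta\big)\le\frac{CK}N\int_0^\eta r^{k-3}dr=O(K\eta^{k-2}/N).$$

Away from $z=0$, apply the coarea formula on each side of each boundary facet. Inputs near two facets have probability $O(N^{-2})$ there. Letting $\eta\to0$, we see that the points $(Nb(x_n),\xi(x_n))$ converge to a Poisson process $\Pi$ on $(0,\infty)\times(\theta^*)^\perp$ with intensity $db\otimes\nu$. The measure $\nu$ is finite and nonzero, and is carried by a bounded set of nonzero vectors. It is symmetric, because the two sides of a facet give opposite gradients and the density is continuous.

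For bounded $H$ and bounded $Nb(x)$, outside a set of inputs of probability $o(1/N)$, we have uniformly

$$Ns(\theta_H/\|\theta_H\|,x)=Nb(x)+\langle\xi(x),H\rangle+o(1).$$

For every $x$, the left side differs from $Nb(x)$ by at most $C\|H\|$, so inputs with large $Nb(x)$ play no role. Define

$$\Lambda(\Pi)=\sup_H\min_{(b,\xi)\in\Pi}\big(b+\langle\xi,H\rangle\big).$$

By Lemma 4, w.h.p. $u_N^0$ is proportional to $\theta_{H_N}$, with $H_N$ tight. Take a subsequence attaining $\limsup N\,\mathbb E\operatorname{err}(u_N^0)$. Along a further subsequence, $H_N$ converges jointly with the point process to some $H$ attaining $\Lambda=\Lambda(\Pi)$. Then $N\hat\gamma\Rightarrow\Lambda$, and

$$N\,\mathbb P_x\big(0<s(u_N^0,x)<\hat\gamma\big)\Rightarrow\Psi:=\int\min\{\Lambda,(\Lambda-\langle\xi,H\rangle)_+\}\,\nu(d\xi).$$

By (8) and Fatou's lemma,

$$\limsup_NN\,\mathbb E\operatorname{err}(u_N^0)\le m+1-\mathbb E\Psi.\tag{9}$$

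Symmetry gives $\Psi\ge\Lambda|\nu|/2$, where $|\nu|$ is the total mass. In particular, $\mathbb E\Lambda<\infty$.

**The translation argument.** Let $D(\xi)=\Lambda(\Pi)-\Lambda(\Pi\cup\{(0,\xi)\})$. Testing the enlarged program at $0$ and at $H$ gives

$$D(\xi)\le\min\{\Lambda,(\Lambda-\langle\xi,H\rangle)_+\}.$$

If $\langle\xi,H\rangle\le0$, the right side is $\Lambda$. The inequality is then strict, because a small positive multiple of $\xi$ gives the enlarged program a positive value. Such $\xi$ carry at least half of $\nu$. Hence $\Psi>\int D\,d\nu$ almost surely.

Now form $\Pi'$ by adding $\delta$ to every $b$ in $\Pi$, and inserting an independent Poisson process with intensity $db\otimes\nu$ on $0<b\le\delta$. Then $\Pi'$ has the law of $\Pi$, so

$$\delta=\mathbb E\big[\Lambda(\Pi)+\delta-\Lambda(\Pi')\big].$$

The bracket is zero if no point is inserted. It is at most $\delta+D(\xi)$ if exactly one point, with mark $\xi$, is inserted. It is always at most $\delta+\Lambda(\Pi)$, and two or more points are inserted with probability $O(\delta^2)$. Therefore

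$$\delta\le\delta\,\mathbb E\int D\,d\nu+O(\delta^2).$$

Letting $\delta\to0$ gives $\mathbb E\Psi>\mathbb E\int D\,d\nu\ge1$. By (9), $\limsup_NN\,\mathbb E\operatorname{err}(u_N^0)<m$. This completes the proof of Theorem 4. ∎
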